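\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Exact One-Way Key Rate of BB84 below 11\% Error\\
under the Accessible-Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study BB84, with ideal qubits and one-way post-processing, under the
criterion of the first unconditional security proofs: the eavesdropper applies
any joint attack, hears all public messages and then measures, and her
information about the key must be exponentially small. For every allowed error
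rate $p$ below the Shor--Preskill threshold of 11\%, we prove that the optimal
key rate is $h(\frac12-\sqrt{p(1-p)})-h(p)$, where $h$ is the binary entropy.
This is exactly the rate against individual attacks. It is approached in
polynomial time, and it is still $0.195$ at 11\%. The criterion is not
composable. Among one-way schemes in which Bob recovers Alice's string, we show
that neither linear nor composably secret schemes approach this rate, and that
no scheme is secure above 12.83\%. Between 12.83\% and 14.64\%, the optimal rate
of all one-way schemes is strictly below the rate against individual attacks.
\end{abstract}

\section{Introduction}

In the BB84 protocol~\cite{BB84}, Alice and Bob estimate the error rate $p$ of a
quantum channel, and then shorten their data until an eavesdropper, Eve, knows
nothing about what remains. How much can they keep?

The known answers depend on the class of attacks. In an \emph{individual} attack
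Eve probes each qubit separately and measures each probe once the bases are
announced. Fuchs, Gisin, Griffiths, Niu and Peres~\cite{FGGNP} found the best
such attack. With one-way post-processing it leaves the rate
\begin{equation}\label{eq:ind}
 \Gamma(p)-h(p),\qquad\text{where }\
 \Gamma(p)=h\Big(\tfrac12-\sqrt{p(1-p)}\Big),
\end{equation}
which vanishes at 14.64\%. In a \emph{joint} attack Eve acts on all the qubits
together, and chooses one global measurement after hearing the error-correction
and privacy-amplification messages. Bennett, Mor and Smolin~\cite{BMS} showed
that a global measurement learns more about a parity bit than separate
measurements do. Mayers~\cite{Mayers}, and Biham, Boyer, Boykin, Mor and
Roychowdhury~\cite{BBBMR}, proved security against joint attacks at the rate
$1-h(p)-h(2p)$. Shor and Preskill~\cite{SP} raised this to $1-2h(p)$, which
vanishes at 11\%. All three papers define security through the information in
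Eve's measurement outcome, that is, through her \emph{accessible information}.

We determine the optimal one-way rate under that definition, for all error rates
below the Shor--Preskill threshold. It is~\eqref{eq:ind}. In this range, joint
attacks and quantum memory do not lower the optimal rate at all. The scheme
that approaches it runs in polynomial time, and it needs no shared secret beyond
the authenticated channel.

The proof rests on an information versus disturbance bound that remains valid
after error correction. The difficulty is that a short public message, heard
before the measurement, can raise the accessible information by much more than
its length~\cite{DHLST}. We show that this does not happen if the message is
computed with a suitable nonlinear look-up table, and is slightly shorter than
Eve's quantum uncertainty. At the table's value Eve then faces the same
uncertainty relation as on the whole space.

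We also prove limits. Call a one-way scheme \emph{reconciling} if Bob recovers
Alice's string, as he does in~\cite{BBBMR} and in our scheme. Linear reconciling
schemes stay strictly below~\eqref{eq:ind}, so nonlinearity is needed. Above
12.83\%, every reconciling scheme is broken completely, whatever codes it uses.
Schemes in which Alice adds private noise tolerate 12.9\%~\cite{KGR,SRS}, so no
choice of codes can substitute for giving up reconciliation. Between 12.83\% and
14.64\%, no one-way scheme of any kind approaches~\eqref{eq:ind}.

Small accessible information is weaker than the composable secrecy that is now
standard~\cite{BHLMO,KRBM}. It guarantees a secret key once Eve has measured, for
instance when her quantum memory outlasts the protocol but expires before the key
is used. It gives no such guarantee if she can wait for the key to be used. Our
keys of nearly optimal length are provably not composably secret.

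The closest earlier work concerns the locking of information. Protocols that
separate the two notions of secrecy were constructed in~\cite{KRBM,DFHL}, and a
gap between key rates appears in~\cite{CEHHOR}. Guha et al.~\cite{Guha} defined
locking capacities and bounded them from above. Winter~\cite{Winter} showed that
they can exceed the private capacity, for certain known channels over which Bob
receives Alice's symbols without error. We borrow from him the use of a classical
extractor with a short secret seed. Lupo and Lloyd treat noisy channels by
consuming secret key at a positive rate~\cite{LL1,LL2}; in~\cite{LL1} error
correction also waits until Eve's memory has expired. Here the attack is unknown
and arbitrary, and Eve hears the error correction before she measures. For
composable secrecy, the two-way threshold of BB84 was recently shown to be
20\%~\cite{twoway1,twoway2}. To our knowledge, the optimal rate under the
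original criterion was not known at any positive error rate below 11\%.

Our assumptions are those of~\cite{BBBMR}. The signals are ideal qubits, the two
laboratories are closed to Eve, and the classical channel is public but cannot be
altered.

Section~\ref{sec:not} gives the definitions, the theorems and the scheme.
Section~\ref{sec:attack} puts Eve's attack in a convenient form,
Section~\ref{sec:ivd} proves the information versus disturbance bound, and
Section~\ref{sec:complete} deduces security. Section~\ref{sec:upper} proves the
upper bounds. The technical lemmas are proved in the appendices.

\section{The Protocol, the Security Criterion, and the Main Results}
\label{sec:not}

Logarithms and entropies are in base 2, and $|u|$ is the Hamming weight of $u$.
The distance between two states or distributions is half the trace norm of their
difference. Three error rates in $(0,\frac12)$ will matter:
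\[
\begin{array}{ll}
 p_0\approx 11.003\%, & \text{where } h(p_0)=\frac12,\\[2pt]
 p_1\approx 12.83\%,  & \text{where } h(p_1)=(1-2p_1)^2,\\[2pt]
 p_2\approx 14.64\%,  & \text{where } p_2=\frac12-\sqrt{p_2(1-p_2)}.
\end{array}
\]
Since $h(x)>4x(1-x)$ for $0<x<\frac12$, we have
\begin{equation}\label{eq:order}
 1-h(p)<(1-2p)^2<\Gamma(p)\qquad(0<p<\tfrac12).
\end{equation}

\subsection{The protocol}

We use the used-bits form of BB84 from~\cite{BBBMR}. Alice sends $2n$ uniformly
random bits, encoded in uniformly random bases $b\in\{0,1\}^{2n}$. When the
qubits have arrived she announces $b$, and Bob measures in these bases. She then
announces a uniformly random $s\in\{0,1\}^{2n}$ of weight $n$. Both parties
publish their bits at the zeros of $s$. The test \emph{passes} if these differ in
at most $pn$ places, and otherwise the protocol aborts. The remaining bits form
Alice's and Bob's information strings $X,Y\in\{0,1\}^n$.

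In a \emph{one-way scheme}, Alice computes from $X$ and private coins a public
message $M$ and a key $A\in\{0,1\}^m$. Bob computes his key $A'$ from $Y$ and
$M$. The scheme is \emph{linear} if Alice chooses two binary matrices $P_C$ and
$P_{PA}$ independently of $X$, and sets $M=(P_C,P_{PA},P_CX)$ and $A=P_{PA}X$.
A scheme is given for every large $n$, and its \emph{rate} is $\liminf m/n$.

\subsection{Eavesdropping, security and reliability}

Eve applies any unitary to the $2n$ qubits and a probe, which may be taken to be
finite-dimensional. She keeps the probe until she has heard all the public data
$V$, including $M$. She then applies any measurement, chosen as a function of
$V$, and obtains an outcome $Z$.

A scheme is \emph{secure} if there is $\beta>0$ such that, for all large $n$, all
attacks and all measurements,
\begin{align}
 P[\pass]\,\big(m-H(A\mid Z,V,\pass)\big)&\le e^{-\beta n},\label{eq:sec}\\
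 P[\pass,\ A'\ne A]&\le e^{-\beta n}.\label{eq:rel}
\end{align}
The criterion of~\cite{BBBMR} is~\eqref{eq:sec} with $I(A;Z\mid V,\pass)$ in the
parentheses. Ours implies it, and also asks that the key be nearly uniform. Let
$R(p)$ be the supremum of the rates of secure one-way schemes.

A one-way scheme is \emph{reconciling} if Bob can compute from $Y$ and $M$ a
string $X'$ such that $P[\pass,\ X'\neq X]$ is exponentially small, uniformly
over attacks. A key is \emph{composably secret} if $P[\pass]$ times its distance
from a uniform key independent of $V$ and of Eve's \emph{unmeasured} probe tends
to zero, uniformly over attacks.

\subsection{The main results}

\begin{theorem}\label{thm:main}
For $0<p<p_0$,
\[
 R(p)=\Gamma(p)-h(p).
\]
Every smaller rate is reached by a secure reconciling scheme in which Alice and
Bob run in time polynomial in $n$.
\end{theorem}

\begin{theorem}\label{thm:linear}
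Let $0<p\le p_1$. A secure reconciling scheme that is linear, or whose key is
composably secret, has rate at most $(1-2p)^2-h(p)$. This is strictly less than
$\Gamma(p)-h(p)$.
\end{theorem}

\begin{theorem}\label{thm:high}
For $p_1<p<\frac12$, no reconciling scheme with $m\ge1$ is secure.
For $p_1<p<p_2$, we have $R(p)<\Gamma(p)-h(p)$.
\end{theorem}

Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\hline
 & \cite{Mayers,BBBMR} & \cite{SP} & Theorem~\ref{thm:linear}
 & Theorem~\ref{thm:main}\\
$p$ & $1-h(p)-h(2p)$ & $1-2h(p)$ & $(1-2p)^2-h(p)$ & $R(p)$\\
\hline
2\%   & 0.616 & 0.717 & 0.780 & 0.801\\
5\%   & 0.245 & 0.427 & 0.524 & 0.572\\
7.5\% & 0.006 & 0.231 & 0.338 & 0.405\\
10\%  & --    & 0.062 & 0.171 & 0.253\\
11\%  & --    & 0.000 & 0.108 & 0.195\\
\hline
\end{tabular}
\caption{Asymptotic key bits per information bit: two earlier achievable rates,
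our upper bound for linear or composably secret reconciling schemes, and the
optimal one-way rate under~\eqref{eq:sec}.}
\label{tab}
\end{table}

\subsection{The scheme}\label{sec:scheme}

Let $p<p_0$. We fix the following constants in order. None depends on $n$.
\begin{itemize}
\item Take $q\in(p,p_0)$ and put $\Delta=\Gamma(q)+h(q)-1$, which is positive
by~\eqref{eq:order}. Take $\eps>0$ with $7\eps\le\min\{1-2h(q),\Delta\}$.
\item Take $a\in(0,\eps/4]$ as in Lemma~\ref{lem:ball}, and put
$\lambda=a\eps/8$.
\item Take $\delta\in(0,\eps/2]$ such that, for all large $L$, there is a binary
linear \emph{outer code} of length $L$, with at most $\lambda L$ parity checks,
that can be constructed and decoded from $2\delta L$ errors in polynomial time.
Concatenated codes have this property for small $\delta$~\cite{Forney,Justesen}.
\item Take an integer $\ell\ge\max\{32/(a\eps),\,4/(\delta(q-p)^2)\}$ large
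enough for Lemma~\ref{lem:table}, and put
\[
 r=\lfloor(1-h(q)-\eps)\ell\rfloor,\qquad
 r_0=\lceil(h(q)+\eps)\ell\rceil\le r .
\]
That lemma provides a \emph{table} $f:\{0,1\}^\ell\to\{0,1\}^r$. Let $f_0$ denote
its first $r_0$ output bits.
\item Put $B_0=\lceil1/\eps\rceil$ and $B=B_0^2$.
\end{itemize}
We cut $n$-bit strings into $B$ \emph{segments} of length $L$, and each segment
into $N$ \emph{blocks} of length $\ell$. We assume that $B\ell$ divides $n$.
[Otherwise Alice publishes the fewer than $B\ell$ bits left over after step~1,
and the analysis hands the corresponding qubits to Eve.] Put
\[
 m_1=\lfloor(1-2h(q)-4\eps)L\rfloor,\qquad m_2=\lfloor(\Delta-3\eps)L\rfloor .
\]
If the test passes, Alice and Bob proceed as follows.
\begin{enumerate}
\item Alice announces a uniform permutation $\pi$ of the $n$ positions and a
uniform $w\in\{0,1\}^n$. Let $X_1,\dots,X_B$ be the segments of
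$\pi(X)\oplus w$. Bob transforms $Y$ in the same way.
\item Alice announces $f_0$ of every block, and the outer syndrome $\Xi_i$ of
every segment $X_i$.
\item For each block, Bob looks for a string within distance $q\ell$ of his own
that has the announced value of $f_0$. He then corrects each segment using
$\Xi_i$.
\item Let $T_i$ be the list of the values of $f$ on the blocks of $X_i$. Alice
announces independent uniform Toeplitz matrices $G_i$ with $m_1$ rows. Both
parties compute $K_i=G_iT_i$.
\item For large $n$ the strings $K_1,\dots,K_{B_0}$ contain at least $2L$ bits.
The first $L+m_2-1$ of these define an $m_2\times L$ Toeplitz matrix $F$, which
is not announced.
\item The key is $A=(A_1,A_2)$, where $A_1=(K_i)_{i>B_0}$ and
$A_2=(FX_i)_{i>B_0}$.
\end{enumerate}
The table has constant size, so the running time is polynomial. The rate is
\begin{equation}\label{eq:rate}
 (1-1/B_0)\,\big(\Gamma(q)-h(q)-7\eps\big),
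\end{equation}
which tends to $\Gamma(p)-h(p)$ as $\eps\to0$ and $q\to p$.

\section{The State Left by Eve's Attack}\label{sec:attack}

We may assume that Alice sends halves of pairs $(\ket{00}+\ket{11})/\sqrt2$, and
measures her own halves later. The state after the attack then depends on neither
$b$ nor $s$. Fix $b$, $s$ and the test outcomes, and rename the basis of each
information pair as the computational basis.

Apply a controlled-NOT from each of Alice's information qubits to the
corresponding qubit of Bob. This leaves the joint state of $X$ and the probe
unchanged. Now give Bob's qubits to Eve, which can only help her. The state is
\[
 \ket\Psi=\sum_{u\in\{0,1\}^n}\ket{\chi_u}\ket{\eta_u},\qquad
 \ket{\chi_u}=2^{-n/2}\sum_x(-1)^{u\cdot x}\ket x ,
\]
and $X$ is obtained by measuring the first register. Measuring $\sigma_x$ on
Alice's qubit after the controlled-NOT amounts to measuring
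$\sigma_x\otimes\sigma_x$ before it. Hence, as in~\cite{BBBMR}, $\|\eta_u\|^2$ is
the probability that the error string $U$ would equal $u$ if the information
pairs were measured in the conjugate bases.

Step~1 of the scheme maps $\ket{\chi_u}$ to $\pm\ket{\chi_{\pi(u)}}$. From now on
$\Psi$ denotes the state after this step, and $V_0$ the public data up to this
step. A block is \emph{heavy} if its weight exceeds $q\ell$. A segment is
\emph{good} if it has at most $\delta N$ heavy blocks, and an $n$-bit string is
good if all its segments are.

\begin{lemma}\label{lem:sample}
There is $c>0$ such that, for all large $n$ and all attacks, each of the events
``the test passes and $\pi(X\oplus Y)$ is not good'' and ``the test passes and
$\pi(U)$ is not good'' has probability at most $e^{-cn}$.
\end{lemma}

\begin{proof}
The two events concern experiments with basis strings $b$ and $b\oplus s$,
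respectively. Each of these strings is uniform and independent of $s$. So in both
experiments the error string on all $2n$ positions is independent of $s$. Put
$g=(q-p)/2$. By Hoeffding's inequality for sampling without
replacement~\cite{Hoeffding}, the probability of passing with more than $(p+g)n$
errors on the information bits is at most $e^{-g^2n/2}$.

Now permute a string of weight at most $(p+g)n$. By the same inequality, a given
set of more than $\delta N$ blocks consists of heavy blocks with probability at
most $e^{-2g^2\delta L}$. At most $B2^N$ such sets lie within a segment, and
$2^N\le e^{g^2\delta L}$ by the choice of $\ell$.
\end{proof}

Let $\Psi'$ be the normalized projection of $\Psi$ onto the good strings $u$. If
that projection vanishes, let $\Psi'$ be any state supported on good strings.
Given $V_0$, the distance between $\Psi$ and $\Psi'$ is at most the square root
of the probability that $\pi(U)$ is not good. Weighted by the probabilities of
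the passing values of $V_0$, these distances sum to at most $e^{-cn/2}$. It is
therefore enough to prove secrecy for $\Psi'$.

\section{Information vs.\ Disturbance after Error Correction}\label{sec:ivd}

We view vectors as functions of their computational-basis index, and measure how
concentrated they are by
\[
 Q(\phi)=\sum_x|\phi(x)|^{2+2a}.
\]
The symbol $\|\phi\|$ denotes the Euclidean norm. Always
$Q(\phi)\le\|\phi\|^{2+2a}$. We need the standard fact that bounds of this kind
multiply.

\begin{lemma}\label{lem:tensor}
Let $\mathsf A_j$ be linear maps from finite-dimensional Hilbert spaces to spaces
of functions on finite sets. If $Q(\mathsf A_j\xi)\le c_j\|\xi\|^{2+2a}$ for all
$\xi$, then $\bigotimes_j\mathsf A_j$ satisfies the same inequality with the
constant $\prod_jc_j$.
\end{lemma}

\begin{proof}
It suffices to treat two maps. Write $\xi=\sum_k\xi_k\otimes e_k$ with $e_k$
orthonormal. The bound for $\mathsf A_2$, the triangle inequality in
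$\ell_{1+a}$, and the bound for $\mathsf A_1$ give
\begin{align*}
 Q\big((\mathsf A_1\otimes\mathsf A_2)\xi\big)
 &\le c_2\sum_x\Big(\sum_k|(\mathsf A_1\xi_k)(x)|^2\Big)^{1+a}\\
 &\le c_2\Big(\sum_kQ(\mathsf A_1\xi_k)^{1/(1+a)}\Big)^{1+a}
 \le c_1c_2\|\xi\|^{2+2a}.\qedhere
\end{align*}
\end{proof}

\subsection{One block, before any announcement}

Let $W$ be the span of the $\ell$-qubit vectors $\chi_u$ with $|u|\le q\ell$. Its
dimension is at most $2^{h(q)\ell}$. If Alice's block is supported on $W$, it
remains so after conditioning on any outcome of Eve. The next lemma bounds how
concentrated such a conditional state can be. It is a form of the uncertainty
principle of Polyanskiy and Samorodnitsky~\cite{PS}.

\begin{lemma}\label{lem:ball}
Given $q$ and $\eps$, the following holds for all sufficiently small $a>0$. For
every $\ell$ and every unit vector $\phi\in W$,
\[
 Q(\phi)\le2^{-a\ell(\Gamma(q)-\eps)}.
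\]
\end{lemma}

A short proof is given in Appendix~\ref{app:ball}.

\subsection{One block, after the table value is announced}

For $t\in\{0,1\}^r$, let $\phi_t$ agree with $\phi$ on $f^{-1}(t)$ and vanish
elsewhere. Put $W_t=\{\phi_t:\phi\in W\}$. Eve may choose her measurement after
hearing $t$, so we need a bound for every vector of every $W_t$.

\begin{lemma}\label{lem:table}
Given $q,\eps,a,\delta$ as in Section~\ref{sec:scheme}, for all large $\ell$
there is $f:\{0,1\}^\ell\to\{0,1\}^r$ with the following properties.
\begin{enumerate}
\item[(i)] $2^{-r-1}\le\|\phi_t\|^2\le2^{-r+1}$ for all $t$ and all unit
$\phi\in W$.
\item[(ii)] $Q(\xi)\le8\cdot2^{-a\ell\Delta}$ for all $t$ and all unit
$\xi\in W_t$.
\item[(iii)] Let $k\le q\ell$, let $x$ be uniform, and let $e$ be independent and
uniform of weight $k$. With probability at least $1-\delta/2$, no $x'\ne x$
within distance $q\ell$ of $x\oplus e$ has $f_0(x')=f_0(x)$.
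\end{enumerate}
\end{lemma}

Since $\ell\Delta\approx\ell\Gamma(q)-r$, part (ii) says that announcing $r$ bits
costs only $r$ bits of uncertainty, however Eve adapts her measurement. The proof
is in Appendix~\ref{app:table}.

\subsection{A whole segment}

\begin{proposition}\label{prop:segment}
Consider any joint state of an $L$-qubit register and a system $E$, in which the
register is supported on the span of the $\chi_u$ with $u$ good. Let $X_i$ be the
result of measuring the register, and define $T_i$ and $\Xi_i$ as in the scheme.
\begin{enumerate}
\item[(a)] A measurement of $E$ guesses $T_i$ with probability at most
$2^{2N-r(1-\delta)N}$.
\item[(b)] Suppose that a measurement of $E$, chosen as a function of $T_i$ and
$\Xi_i$, outputs a list of at most $2^{(\Delta-2\eps)L}$ strings. Then the list
contains $X_i$ with probability at most $2^{-a\eps L/4}$.
\end{enumerate}
\end{proposition}

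\begin{proof}
We may give Eve a purification, and so assume that the state is a vector
$\Omega$. Write $\Omega=\sum_J\Omega_J$ according to the set $J$ of heavy blocks
of $u$. The terms are orthogonal, there are at most $2^N$ of them, and
$|J|\le\delta N$. Each success probability has the form
$\bra\Omega\Lambda\ket\Omega$ with $\Lambda\ge0$. By Cauchy--Schwarz, as
in~\cite{BF},
\[
 \bra\Omega\Lambda\ket\Omega\le2^N\sum_J\bra{\Omega_J}\Lambda\ket{\Omega_J}.
\]
At the cost of a factor $2^N$, we may thus fix $J$ and assume that every block
outside $J$ is supported on $W$.

(a) This support condition survives conditioning on Eve's outcome. The projector
onto a given value of $T_i$, compressed to that support, is a tensor product over
the blocks. By Lemma~\ref{lem:table}(i) its norm is at most
$2^{(1-r)(N-|J|)}\le2^{N-r(1-\delta)N}$.

(b) Suppose first that Eve's strategy does not depend on $\Xi_i$. We may measure
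$T_i=(t_1,\dots,t_N)$ first, then let Eve measure, and measure $X_i$ last. Just
before the last step, the register is in a mixture of unit vectors $\xi$ in
\[
 \bigotimes_{j\notin J}W_{t_j}\ \otimes\ \bigotimes_{j\in J}\mathbb C^{2^\ell}.
\]
Lemma~\ref{lem:table}(ii), and Lemma~\ref{lem:tensor} applied to the inclusion
maps, give
\[
 Q(\xi)\le8^N2^{-a(1-\delta)\Delta L}\le8^N2^{-a(\Delta-\eps)L}.
\]
For Eve's list $\mathcal L$, H\"older's inequality yields
\[
 \sum_{x\in\mathcal L}|\xi(x)|^2\le\big(|\mathcal L|^aQ(\xi)\big)^{1/(1+a)}
 \le8^N2^{-a\eps L/2}.
\]
If the strategy depends on $\Xi_i$, its success probability is at most the sum of
those of the strategies obtained by fixing a value of $\Xi_i$. There are at most
$2^{\lambda L}$ values. The total is at most $2^{4N+\lambda L-a\eps L/2}$, and
$4N+\lambda L\le a\eps L/4$.
\end{proof}

\section{Completing the Proof of Security}\label{sec:complete}

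\subsection{Reliability}

Condition on passing and on the block weights of $\pi(X\oplus Y)$, and suppose
that this string is good. Because $\pi$ is uniform, its blocks are independent
and uniform with the given weights. Because $w$ is uniform, Alice's blocks are
uniform, independent of each other, and independent of the errors.

By Lemma~\ref{lem:table}(iii), the blocks that are not heavy are ambiguous to Bob
independently, each with probability at most $\delta/2$. In a given segment, more
than $\delta N$ of them are ambiguous with probability at most
$e^{-\delta^2N/2}$. Otherwise at most $2\delta L$ bits of the segment are wrong,
and the outer code corrects them. With Lemma~\ref{lem:sample},
\[
 P[\pass,\ X'\ne X]\le e^{-cn}+Be^{-\delta^2N/2}.
\]
So the scheme is reconciling, and~\eqref{eq:rel} holds.

\subsection{Secrecy}

Fix a passing value of $V_0$ and the state $\Psi'$. When we apply
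Proposition~\ref{prop:segment} to segment $i$, we may include the strings of all
the other segments in $E$. This does not affect the support condition.

We use the leftover hash lemma~\cite{TSSR,KRS}. If a quantum adversary can guess
a string with probability at most $2^{-k}$, then a two-universal hash of it to
$m'$ bits is within distance $2^{-(k-m')/2}$ of a uniform string independent of
her system and of the hash function. Uniform Toeplitz matrices are two-universal.

\begin{lemma}\label{lem:first}
Each $K_i$ is within distance $2^{-\eps L/2}$ of a uniform string independent of
Eve's unmeasured probe, of $V$, and of all $X_{i'}$ with $i'\ne i$.
\end{lemma}

\begin{proof}
The messages about segment $i$ have at most $r_0N+\lambda L$ bits, and each bit
at most doubles the probability of guessing $T_i$. By
Proposition~\ref{prop:segment}(a), that probability is at most $2^{-k}$ with
\begin{align*}
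 k&=r(1-\delta)N-2N-r_0N-\lambda L\\
  &\ge(1-2h(q)-2\eps)L-4N-\delta L-\lambda L\ \ge\ (1-2h(q)-3\eps)L .
\end{align*}
Thus $k-m_1\ge\eps L$, and the leftover hash lemma applies.
\end{proof}

Replace the $K_i$ by uniform strings one at a time. This shows two things, each up
to distance $B2^{-\eps L/2}$. First, $A_1$ is uniform and independent of the
probe and $V$. Second, $F$ is a uniform Toeplitz matrix independent of the probe,
$V$ and $(X_i)_{i>B_0}$.

\begin{lemma}\label{lem:second}
Let Eve choose her measurement as a function of $V$ and $A_1$. Then $A_2$ is
exponentially close to a uniform string independent of $(Z,V,A_1)$.
\end{lemma}

\begin{proof}
The tuple $(Z,V,A_1)$ is obtained from the probe, $V$ and $(X_i)_{i>B_0}$. By the
second observation above, we may take $F$ to be uniform and independent of this
tuple and of these segments.

Fix $i>B_0$. Let $Z_i$ consist of $(Z,V,A_1)$ and the $X_{i'}$ with $i'>B_0$ and
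$i'\neq i$. It is the outcome of a measurement of the enlarged system $E$, and
this measurement depends on $X_i$ only through $T_i$ and $\Xi_i$. For each
outcome $z$, the list
\[
 \mathcal L(z)=\big\{x:\ P[X_i=x\mid Z_i=z]>2^{-(\Delta-2\eps)L}\big\}
\]
has at most $2^{(\Delta-2\eps)L}$ elements. By
Proposition~\ref{prop:segment}(b), the event $X_i\in\mathcal L(Z_i)$ has
probability at most $2^{-a\eps L/4}$. Remove this event, and apply the leftover
hash lemma to the remaining subnormalized distribution. It follows that $FX_i$ is
within distance $2^{-a\eps L/4}+2^{-\eps L/2}$ of a uniform string independent of
$(F,Z_i)$.

The other parts of $A_2$ are functions of $(F,Z_i)$. We can therefore replace the
parts of $A_2$ by uniform strings one at a time, at a total cost of at most $B$
times this distance.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}}

Let Eve's measurement depend on $V$. By Lemma~\ref{lem:second}, $A_2$ is nearly
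uniform given $(Z,V,A_1)$. By Lemma~\ref{lem:first}, $A_1$ is nearly uniform
given $(Z,V)$. Let $d$ be the distance of the conditional distribution of $A$,
given $(Z,V)$, from the uniform distribution. Returning from $\Psi'$ to $\Psi$,
we find that $\bar d=\Ex[d\cdot1_{\pass}]$ is exponentially small in $n$,
uniformly over attacks and measurements.

A distribution on $m$ bits at distance $d$ from uniform has entropy at least
$m-md-h(d)$, and $h(d)\le2\sqrt d$. So the left side of~\eqref{eq:sec} is at most
$m\bar d+2\sqrt{\bar d}$. The scheme is secure, and~\eqref{eq:rate} gives
$R(p)\ge\Gamma(p)-h(p)$.

[The proof shows more. If $A_2$ is discarded, $A_1$ is a composably secret key of
nearly the Shor--Preskill rate. The additional key $A_2$ meets the criterion even
if all of $A_1$ is disclosed before Eve measures.]

\section{Upper Bounds on the Key Rate}\label{sec:upper}

\subsection{The attack}

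All our upper bounds use one attack. Eve applies to each qubit the isometry
\[
 \sum_{e,u\in\{0,1\}}\sqrt{P(e)P(u)}\ \sigma_x^e\sigma_z^u\otimes\ket{e,u},
 \qquad P(1)=p,\quad P(0)=1-p .
\]
In either basis, one of her two qubits records whether Bob's bit is flipped. After
a phase correction controlled by that record, the other is in the state
\[
 \ket{\psi_x}=\sqrt{1-p}\,\ket0+(-1)^x\sqrt p\,\ket1 ,
\]
where $x$ is Alice's bit. Eve keeps only this second qubit.

In this section $X_j,Y_j,E_j$ refer to the $j$th information \emph{bit}, and
$E=E_1\cdots E_n$. Given $X$, all the $Y_j$ and $E_j$ are independent. The bit
$Y_j$ differs from $X_j$ with probability $p$, and $E_j$ is in the state
$\psi_{X_j}$. The test is independent of these variables, and it passes with
probability tending to $\frac12$. For a secure scheme and any measurement,
\eqref{eq:sec}, \eqref{eq:rel} and Fano's inequality therefore give
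\begin{equation}\label{eq:fano}
 H(A\mid ZM)\ge m-o(1),\qquad H(A\mid XM)\le H(A\mid YM)\le1+o(1)\,m .
\end{equation}
The middle inequality holds because $Y$ depends on $(A,M)$ only through $X$. For
a reconciling scheme, Fano's inequality also gives $H(X\mid YM)=o(1)$.

\subsection{Separate measurements: the upper bound in Theorem~\ref{thm:main}}

This is the argument of~\cite{FGGNP,CK}. Let $p<p_2$, and let Eve measure
$\sigma_x$ on each $E_j$. Her outcome $Z_j$ differs from $X_j$ with probability
$\frac12-\sqrt{p(1-p)}$, which exceeds $p$. No quantity in~\eqref{eq:fano}
involves both $Y$ and $Z$. We may therefore assume that $Z$ is obtained from $Y$
by independent bit flips. Then
\begin{align*}
 n\big(\Gamma(p)-h(p)\big)=I(X;Y\mid Z)&=I(AM;Y\mid Z)+I(X;Y\mid ZAM)\\
 &\ge H(A\mid ZM)-H(A\mid YM)+I(X;Y\mid ZAM).
\end{align*}
By~\eqref{eq:fano}, $m=O(n)$ and
\begin{equation}\label{eq:slack}
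 m+I(X;Y\mid ZAM)\le n\big(\Gamma(p)-h(p)\big)+o(n).
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Joint measurements: comparing Eve with Bob}

Put $\theta=1-2p$. The next lemma compares the two channels in the presence of
arbitrary quantum side information. It is an information-combining inequality of
the kind studied in~\cite{HR}, and is proved in Appendix~\ref{app:combine}.

\begin{lemma}\label{lem:combine}
Let $X_j$ be a bit with any distribution, and let $S$ be a quantum system
correlated with it. Let $Y_j$ and $E_j$ be generated from $X_j$ as above. Then
\[
 H(X_j\mid SY_j)\ge h(p)\,H(X_j\mid S),\qquad
 H(X_j\mid SE_j)\le\theta^2H(X_j\mid S).
\]
\end{lemma}

\begin{proposition}\label{prop:compare}
Let $M$ be any message computed from $X$ and private coins.
\begin{enumerate}
\item[(a)] If $p\le p_1$, then
$H(X\mid EM)\le H(X\mid YM)+n(\theta^2-h(p))$.
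\item[(b)] If $p_1<p<\frac12$, put $\kappa=h(p)-\theta^2>0$. Some measurement of
$E$, depending on $M$, outputs a string $\hat X$ with
$\Ex|\hat X\oplus X|\le2H(X\mid YM)/\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $O=O_1\cdots O_n$ and $O'=O'_1\cdots O'_n$ be outputs of two memoryless
channels with input $X$. Put $S_j=(M,O_{<j},O'_{>j})$. Changing one position at a
time, as in~\cite{KM}, we get
\begin{equation}\label{eq:hybrid}
 H(X\mid OM)-H(X\mid O'M)
 =\sum_j\big[H(X_j\mid S_jO_j)-H(X_j\mid S_jO'_j)\big].
\end{equation}
Indeed, given $X_j$, neither $O_j$ nor $O'_j$ says anything about the other bits
of $X$. Part (a) follows from Lemma~\ref{lem:combine} with $O=E$ and $O'=Y$.

For (b), define $\gamma\in(0,1)$ by $\gamma(1-\theta^2)=\kappa$. Let $\tilde E_j$
be $E_j$, replaced by an erasure flag with probability $\gamma$. For every $S$,
Lemma~\ref{lem:combine} gives
\[
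 H(X_j\mid S\tilde E_j)\le\big(\gamma+(1-\gamma)\theta^2\big)H(X_j\mid S)
 =h(p)H(X_j\mid S)\le H(X_j\mid SY_j).
\]
So $H(X\mid\tilde EM)\le H(X\mid YM)$ by~\eqref{eq:hybrid}. Now
apply~\eqref{eq:hybrid} with $O=\tilde E$ and $O'=E$. Its $j$th term is
\[
 \gamma\big[H(X_j\mid S_j)-H(X_j\mid S_jE_j)\big]
 \ge\kappa H(X_j\mid S_j)\ge\kappa H(X_j\mid EM),
\]
since $S_j$ can be produced from $EM$. As $H(X\mid EM)\ge0$, we conclude that
\[
 \kappa\sum_jH(X_j\mid EM)\le H(X\mid YM).
\]
Let $\hat X$ be the outcome of the pretty good measurement for $X$ on $EM$. Its
$j$th bit is the outcome of the pretty good measurement for $X_j$. That
measurement succeeds with at least the square of the optimal
probability~\cite{BK}. The optimal probability is at least $2^{-H(X_j\mid EM)}$,
because min-entropy is at most von Neumann entropy~\cite{KRS}. Hence
$P[\hat X_j\ne X_j]\le2H(X_j\mid EM)$, and (b) follows.
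\end{proof}

\subsection{Linear and composable schemes: proof of Theorem~\ref{thm:linear}}

Under this attack, linear privacy amplification cannot hide Eve's quantum
information from her measurements. The following is proved in
Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
For every linear scheme there is a measurement of $E$, depending on $M$, whose
outcome $Z$ satisfies
\[
 m-H(A\mid EM)\le1+m\big(m-H(A\mid ZM)\big).
\]
\end{lemma}

So a secure linear scheme has $H(A\mid EM)\ge m-o(n)$. The same holds for a
composably secret key, by the continuity of conditional entropy~\cite{AF} and
$m=O(n)$. For a reconciling scheme, Proposition~\ref{prop:compare}(a)
and~\eqref{eq:fano} give
\[
 H(A\mid EM)\le H(X\mid EM)+H(A\mid XM)\le n\big(\theta^2-h(p)\big)+o(n).
\]
This is the claimed bound. The strict inequality is~\eqref{eq:order}.\qed

\subsection{High error rates: proof of Theorem~\ref{thm:high}}

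Let $p_1<p<\frac12$. For a reconciling scheme $H(X\mid YM)=o(1)$, so by
Proposition~\ref{prop:compare}(b) Eve learns $X$ with probability tending to one.
She samples her own copy of $Y$ and runs Bob's algorithm. If~\eqref{eq:rel}
holds, she obtains $A$ with probability tending to one. This
violates~\eqref{eq:sec} when $m\ge1$.

Now let $p_1<p<p_2$, and put $R_*=\Gamma(p)-h(p)>0$. We show that a scheme with
rate close to $R_*$ leaves Bob little uncertainty about $X$, and that Eve can
exploit this. Choose $\omega>0$ so small that $6\omega/\kappa<\frac12$ and
$h(6\omega/\kappa)<R_*-\omega$.

Use the coupling of $Y$ and $Z$ from~\eqref{eq:slack}. Let $\varphi(v)$ be the
value of $I(X_j;Y_j\mid Z_j)$ when $X_j=1$ has probability $v$. This function is
continuous. It is positive on $(0,1)$, because the flips from $Y_j$ to $Z_j$ have
positive probability. By compactness there is $C\ge1$ such that
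$h(v)\le\omega+C\varphi(v)$ for all $v\in[0,1]$. With
$S_j=(A,M,Y_{<j},Z_{\ne j})$, the chain rule gives
\[
 I(X;Y\mid ZAM)=\sum_jI(X_j;Y_j\mid Z_jS_j).
\]
Given $S_j$, the pair $(Y_j,Z_j)$ is generated from $X_j$ as before. Therefore
\[
 H(X\mid YAM)=H(X\mid YZAM)\le\sum_jH(X_j\mid S_j)
 \le\omega n+C\,I(X;Y\mid ZAM).
\]
Suppose that a secure scheme has rate at least $R_*-\omega/C$.
By~\eqref{eq:slack} and~\eqref{eq:fano}, $H(X\mid YM)\le3\omega n$ for large $n$.
By Proposition~\ref{prop:compare}(b), Eve obtains $\hat X$ with
$\Ex|\hat X\oplus X|\le6\omega n/\kappa$. Applying~\eqref{eq:fano} to this
measurement,
\[
 m-o(1)\le H(A\mid\hat XM)\le H(X\mid\hat X)+H(A\mid XM)
 \le n\,h(6\omega/\kappa)+o(n).
\]
This contradicts the choice of $\omega$. Hence $R(p)\le R_*-\omega/C$.\qed

\section{Summary}

Under the accessible-information criterion, the optimal one-way rate of BB84
against joint attacks equals the rate against individual attacks at every error
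rate below 11\%. It is strictly smaller between 12.83\% and 14.64\%. The first
result comes from an uncertainty relation that survives the announcement of a
random table value. The second comes from a comparison of Bob's and Eve's
channels with quantum side information, which also limits every reconciling
scheme to 12.83\%.

We have not determined $R(p)$ between $p_0$ and $p_2$, nor the exact error rate at
which joint attacks begin to lower it. Our table has constant size, but the
constant is large and its existence is proved probabilistically. A small explicit
table would be needed for practical use.

\appendix

\section{The Uncertainty Relations}

\subsection{A proof of Lemma~\ref{lem:ball}}\label{app:ball}

The function $\Gamma$ is symmetric about $\frac12$. On $(0,\frac12)$, the
substitution $1-2d=1/\cosh y$ gives $\Gamma'(d)=-2y/(\ln2\,\sinh y)$. This is
negative and increases with $d$. So $\Gamma$ is convex on $[0,1]$, and
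$\mu=-\Gamma'(q)>0$.

For a one-qubit unit vector $\psi$, let $d=|\langle\chi_1|\psi\rangle|^2$ and
$H(\psi)=h(|\psi(0)|^2)$. The Bloch vector has length one, so
$|\bra\psi\sigma_z\ket\psi|\le2\sqrt{d(1-d)}$. Hence $H(\psi)\ge\Gamma(d)$, and by
convexity
\[
 H(\psi)+\mu d\ge\Gamma(q)+\mu q .
\]
Let $\Theta_a$ fix $\chi_0$ and multiply $\chi_1$ by $2^{-a\mu/2}$. Put
\[
 \Phi(a,\psi)=\log\sum_x|(\Theta_a\psi)(x)|^{2+2a}.
\]
Then $\Phi(0,\psi)=0$ and $\partial_a\Phi(0,\psi)=-H(\psi)-\mu d$. The function
$(a,z)\mapsto|z|^{2+2a}$ is continuously differentiable for $a\ge0$, including at
$z=0$. So $\partial_a\Phi$ is uniformly continuous for $a\in[0,1]$ and unit
$\psi$. For all small $a$ and all unit $\psi$, we get
\[
 Q(\Theta_a\psi)\le2^{-a(\Gamma(q)+\mu q-\eps/2)}.
\]
A unit vector $\phi\in W$ equals $\Theta_a^{\otimes\ell}\xi$ with
$\|\xi\|^2\le2^{a\mu q\ell}$. By Lemma~\ref{lem:tensor},
\[
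 Q(\phi)\le2^{-a\ell(\Gamma(q)+\mu q-\eps/2)}\,2^{a(1+a)\mu q\ell}.
\]
This proves the lemma when $a\mu q\le\eps/2$.\qed

\subsection{A proof of Lemma~\ref{lem:table}}\label{app:table}

The method is the random selection of coordinates, which goes back to
Bourgain~\cite{Bourgain} and Rudelson~\cite{Rudelson}. We use two published
inequalities. Below, $\zeta_x$ are independent uniform signs.
\begin{itemize}
\item \emph{Contraction}~\cite[proof of Theorem 4.12]{LT}. Let $\mathcal S$ be a
bounded set of real vectors, let $g$ be 1-Lipschitz with $g(0)=0$, and let
$\mu>0$. Then
\[
 \Ex\exp\Big(\mu\sup_{v\in\mathcal S}\sum_x\zeta_xg(v_x)\Big)
 \le\Ex\exp\Big(\mu\sup_{v\in\mathcal S}\sum_x\zeta_xv_x\Big).
\]
\item \emph{Matrix cumulants}~\cite[Lemma 3.4]{Tropp}. For independent random
Hermitian matrices $\mathsf H_x$,
\[
 \Ex\Tr\exp\sum_x\mathsf H_x\le\Tr\exp\sum_x\log\Ex e^{\mathsf H_x}.
\]
\end{itemize}

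Let $\Pi_x$ be the compression of $\ket x\bra x$ to $W$. Then $\sum_x\Pi_x$ is the
identity on $W$, and $|\phi(x)|^2=\bra\phi\Pi_x\ket\phi$ for $\phi\in W$. All
entries of $\chi_u$ have the same modulus, so
\[
 \|\Pi_x\|=\nu:=2^{-\ell}\dim W\le2^{-(1-h(q))\ell}.
\]
Choose $f$ uniformly at random and fix $t$. The indicators $I_x$ of the events
$f(x)=t$ are independent, with mean $\tau=2^{-r}$. Note that
$\tau/\nu\ge2^{\eps\ell}$. For a 1-Lipschitz $g$ with $g(0)=0$, put
\[
 D_g=\sup_\phi\sum_x(I_x-\tau)\,g(|\phi(x)|^2),
\]
where $\phi$ ranges over the unit vectors of $W$.

Let $0<\mu\le1/(2\nu)$. By Jensen's inequality, replacing $\tau$ by an independent
copy $I_x'$ can only increase $\Ex e^{\mu D_g}$. The differences $I_x-I'_x$ are
symmetric, so we may multiply them by $\zeta_x$. Cauchy--Schwarz and then
contraction, applied for fixed $I_x$, give
\begin{align*}
 \Ex e^{\mu D_g}
 &\le\Ex\exp\Big(2\mu\sup_\phi\sum_x\zeta_xI_x\,g(|\phi(x)|^2)\Big)\\
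 &\le\Ex\exp\Big(2\mu\sup_\phi\sum_x\zeta_xI_x\bra\phi\Pi_x\ket\phi\Big)
 \ \le\ \Ex\Tr\exp\Big(2\mu\sum_x\zeta_xI_x\Pi_x\Big).
\end{align*}
Since $\cosh y-1\le y^2$ for $|y|\le1$,
\[
 \log\Ex e^{2\mu\zeta_xI_x\Pi_x}
 =\log\big(1+\tau(\cosh(2\mu\Pi_x)-1)\big)\le4\tau\mu^2\nu\,\Pi_x .
\]
The cumulant inequality now yields $\Ex e^{\mu D_g}\le2^\ell e^{4\tau\mu^2\nu}$.
Take $\eta=2^{-a\ell}/2$ and $\mu=\eta/(8\nu)$. By Markov's inequality and
$a\le\eps/4$,
\[
 P[D_g>\tau\eta]\le2^\ell\exp\Big(-\frac{\tau\eta^2}{16\nu}\Big)
 \le2^\ell\exp\big(-2^{\eps\ell/2}/64\big).
\]
We use this for all $2^r$ values of $t$ and for three functions: $v$, $-v$ and
$v^{1+a}/(1+a)$. Each is 1-Lipschitz on $[0,1]$, and extends to a 1-Lipschitz
function on the line. With probability tending to one as $\ell\to\infty$, we have
$D_g\le\tau\eta$ in all these cases.

The first two functions give $|\,\|\phi_t\|^2-\tau|\le\tau/2$, which is (i). The
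third, with Lemma~\ref{lem:ball}, gives
\[
 Q(\phi_t)\le\tau\big(Q(\phi)+2\eta\big)\le2\tau\,2^{-a\ell(\Gamma(q)-\eps)}.
\]
Dividing by $\|\phi_t\|^{2+2a}\ge(\tau/2)^{1+a}$, we obtain
\[
 Q\big(\phi_t/\|\phi_t\|\big)\le8\cdot2^{ar-a\ell(\Gamma(q)-\eps)}
 \le8\cdot2^{-a\ell\Delta},
\]
which is (ii).

For (iii), fix $x$ and $e$. At most $2^{h(q)\ell}$ strings lie within distance
$q\ell$ of $x\oplus e$. The probability over $f$ that one of them, other than $x$,
has the same value of $f_0$ is at most $2^{h(q)\ell-r_0}\le2^{-\eps\ell}$. By
Markov's inequality and a union bound over $k$, (iii) fails with probability at
most $2(\ell+1)2^{-\eps\ell}/\delta$. This tends to zero, so some $f$ has all
three properties.\qed

\section{Lemmas Used in the Upper Bounds}

\subsection{A proof of Lemma~\ref{lem:combine}}\label{app:combine}

We first reduce a pair of quantum states to a pair of probability distributions.
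Frenkel's formula~\cite{Frenkel}, in the form given in~\cite{HT}, states that
\[
 D(\rho\|\sigma)\ln2=\int_1^\infty\Big(\frac{\Tr(\rho-y\sigma)_+}{y}
 +\frac{\Tr(\sigma-y\rho)_+}{y^2}\Big)\,dy .
\]
It also holds for probability densities.

Given states $\rho_0,\rho_1$, the map
$(c_0,c_1)\mapsto\|c_0\rho_0+c_1\rho_1\|_1$ is a seminorm on the plane. Every
two-dimensional normed space embeds isometrically in $L_1$. So this seminorm
equals $\|c_0g_0+c_1g_1\|_1$ for some real integrable functions $g_0,g_1$. Since
$\|g_0+g_1\|_1=\|g_0\|_1+\|g_1\|_1=2$, the two functions never have opposite
signs, outside a null set. Replacing them by their absolute values, we may take
them to be probability densities.

By Frenkel's formula, the relative entropy between any two mixtures of
$\rho_0,\rho_1$ equals that between the corresponding mixtures of $g_0,g_1$. The
same then holds for the Holevo information of any ensemble of such mixtures.

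\emph{The first inequality.} Let $\rho_x$ be the state of $S$ given $X_j=x$. We
have $H(X_j\mid S)=H(X_j)-I(X_j;S)$ and
$H(X_j\mid SY_j)=H(X_j\mid Y_j)-I(X_j;S\mid Y_j)$. Both involve $S$ only through
Holevo informations of ensembles of $\rho_0,\rho_1$. So we may assume that $S$ is
classical, and condition on it.

If $X_j=1$ has probability $v$, then $H(X_j\mid Y_j)=h(v)+h(p)-h(v*p)$, where
$v*p=v(1-p)+(1-v)p$. By Mrs.\ Gerber's lemma~\cite{WZ}, $h(v*p)$ is a convex
function of $h(v)$. It therefore lies below its chord $h(p)+(1-h(p))h(v)$. Thus
$H(X_j\mid Y_j)\ge h(p)h(v)$, as required.

\emph{The second inequality.} Let $\ket{\omega_x}_{RS}$ purify the state of $S$
given $X_j=x$. Consider
\[
 \sum_x\sqrt{P[X_j=x]}\ \ket x_{R'}\ket{\omega_x}_{RS}.
\]
Let $\rho_0$ now be its reduced state on $R'R$, and let
$\rho_1=\sigma_z\rho_0\sigma_z$, with $\sigma_z$ acting on $R'$. The entropy of
$S$ is that of $\rho_0$, and the entropy of $X_jS$ is that of
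$(\rho_0+\rho_1)/2$. So $H(X_j\mid S)$ is the Holevo information of the uniform
ensemble $\{\rho_0,\rho_1\}$.

Adjoining $\psi_x$ to $S$ multiplies the off-diagonal blocks of $\rho_0$ by
$\langle\psi_0|\psi_1\rangle=\theta$. So $H(X_j\mid SE_j)$ is the Holevo
information of the uniform ensemble
$\{(1-p)\rho_0+p\rho_1,\ p\rho_0+(1-p)\rho_1\}$.

Pass to the classical pair $g_0,g_1$. An observation with posterior bias
$y=(g_0-g_1)/(g_0+g_1)$ contributes
\[
 1-h\Big(\frac{1-y}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}
\]
to the first information. In the second, the observation has the same density and
its bias is $\theta y$. Every term is thus multiplied by at most
$\theta^2$.\qed

\subsection{A proof of Lemma~\ref{lem:linear}}\label{app:linear}

It suffices to prove the inequality for each value of $M$. If $A$ is not uniform
given that value, it lies in a proper affine subspace. Then
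$m-H(A\mid Z)\ge1$ and the claim is trivial. So assume that $A$ is uniform.

By applying known operators $\sigma_z$ and shifting the key by a known constant,
Eve can reduce to the case in which $X$ is uniform on $\mathcal C=\ker P_C$. Her
state given $X=x$ is $\sum_u\sqrt{P(u)}(-1)^{u\cdot x}\ket u$, where $P$ is the
product distribution with parameter $p$.

Let $\mathcal C_0=\mathcal C\cap\ker P_{PA}$. Each coset $c$ of
$\mathcal C_0^\perp$ splits into $2^m$ cosets $u_c+P_{PA}^\top k+\mathcal C^\perp$,
with $k\in\{0,1\}^m$. Let $P(c)P(k|c)$ be the probability of such a coset, and let
$\ket{c,k}$ be the normalized sum of $\sqrt{P(u)}\ket u$ over it. Given
$A=\alpha$, the string $X$ is uniform on a coset of $\mathcal C_0$. Averaging over
it removes all coherence between different $c$. So Eve's state is the mixture,
with weights $P(c)$, of the orthogonal pure states
\[
 \sum_k\sqrt{P(k|c)}\,(-1)^{k\cdot\alpha}\ket{c,k}.
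\]
It follows that $m-H(A\mid E)=\sum_cP(c)H(P(\cdot|c))$.

Eve first measures $c$. Write $P_k=P(k|c)$ and $\ket k=\ket{c,k}$. She then
applies the measurement whose elements are $P_k\ket k\bra k$ for each $k$, and
\[
 \tfrac12\big(\sqrt{P_{k'}}\ket k\pm\sqrt{P_k}\ket{k'}\big)
 \big(\sqrt{P_{k'}}\bra k\pm\sqrt{P_k}\bra{k'}\big)
\]
for each unordered pair $k\ne k'$ and each sign. These sum to the identity on the
span of the $\ket k$. An outcome of the second kind determines the parity
$(k\oplus k')\cdot\alpha$ of the key. Such outcomes have total probability
$\pi_c=1-\sum_kP_k^2$. Hence
\[
 m-H(A\mid Z)\ge\sum_cP(c)\,\pi_c .
\]
On the other hand $1-\max_kP_k\le\pi_c$, so Fano's inequality gives
$H(P(\cdot|c))\le1+m\pi_c$. Averaging over $c$ proves the lemma.\qed

\end{document}
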